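# A Two-Signal Law for the Speed of Diffusion and Consensus Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, model by model, how long arithmetic belief averaging takes to learn. Agents observe independent signals from a common model with bounded likelihood ratios. Performance is measured in the worst case over priors that give the truth probability at least one half. On expanders with $N$ agents and degree $d$, and for signals that are not too strong relative to $d$, the risk at time $i\le N/d$ is within constant factors of $1/(1+\Delta i)$. Here $\Delta$ is the value of an explicit quadratic program, which measures how well one statistic of two signals separates the truth from all false events. The law covers both diffusion and consensus. On large enough expanders it shows that their learning times differ, in favor of diffusion, by a factor of order between $d$ and $d^2$. For signals of any strength on large de Bruijn networks, we bound the diffusion learning time on both sides through the statistical-query complexity of the events within divergence about $\log d$ of the truth. On rings and planar tori, in contrast, $M$ well-separated events need only $O(\log^2M)$ steps.**

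***Index Terms*—Non-Bayesian learning, diffusion, consensus, learning time, prevailing signals, statistical queries.**

## I. Introduction

A basic question about opinion formation is how quickly a group finds the truth when its members update on private observations and then pool their beliefs. Two pooling rules dominate the literature. Under geometric pooling, log-belief ratios obey a linear recursion, and both asymptotic and finite-time guarantees are available [6], [7]. Under arithmetic pooling [1], [2], the recursion is nonlinear and much less is known.

Our starting point is the work of Zhao and Sayed [1]. They proved that arithmetic diffusion learns the truth when each agent has a *prevailing signal*, and they observed in simulation that it outpaces the consensus strategy of [2]. For consensus, Molavi and Jadbabaie [3] showed that long revealing sequences can replace the prevailing signal. The asymptotic decay exponent was bounded for consensus in [4] and identified with a Lyapunov exponent for diffusion in [5]. That exponent treats one false event at a time and applies once beliefs are close to the truth. It does not say when this happens; see [8] for other objections to it.

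In this article we study the learning curve itself, for independent signals with bounded likelihood ratios and worst-case priors.

- Theorem 1 determines the curve up to constants for identical agents, on networks where random walks rarely collide and signals are not too strong. The constants do not depend on the number of events or signal values. The theorem gives the necessary and sufficient form of the prevailing-signal assumption for fast learning, and it quantifies the advantage of diffusion over consensus.
- Theorem 2 gives the learning time for evenly mixed types of agents, none of which need be able to learn alone.
- Theorem 3 allows signals of any strength. On large tree-like networks, learning time is tied to statistical-query complexity [9], with a sharp threshold at divergence $\log d$.
- Theorem 4 shows that rings and planar tori escape this limitation.

Several tools are borrowed. Lemma 1 combines the risk argument of [1] with a quantitative form of the multi-step forecasts of [3]. Lemma 2 is in the spirit of the divergence inequalities of [12], applied to the linearized recursion used in [5]. The moment estimates and the threshold $\log d$ come from cascades and directed polymers [13]–[15], where dimensions one and two are also known to be special [16], [17]. Lemma 4 is a standard correlation argument [10]; see [11] for related results on tests that use few samples.

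## II. Problem Formulation

Consider $N\ge2$ agents and a set $\Theta$ of $M\ge2$ events. One event $\theta^o$ is true and the others are called false. Agent $k$ observes $\xi_{k,i}$ at time $i\geq1$. The signals are independent over agents and time, with law $L(\cdot|\theta^o)$ on a finite set. Except in Theorem 2, all agents share the likelihood $L$, and $L(\cdot|\theta)\ne L(\cdot|\theta^o)$ for every false $\theta$. We assume that
$$0<L(s|\theta)\le R\,L(s|\theta')\qquad\text{for all }s,\theta,\theta'.\tag{1}$$

The network is strongly connected and has at least one self-loop. Its left-stochastic combination matrix is $A=[\alpha_{\ell k}]$, with Perron vector $y$ normalized to sum to one. We write $P=A^{\mathsf T}$ and denote the smallest positive weight by $1/d$, so that $d\ge2$. Under uniform averaging on a regular graph, $d$ is the size of a neighborhood.

Let $\mu_{k,i}$ be the belief of agent $k$ at time $i$. We use the network risk of [1] and the network error:
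$$J_i\triangleq-\sum_k y_k\,\mathbb E\log\mu_{k,i}(\theta^o),\qquad e_i\triangleq\sum_k y_k\,\mathbb E[1-\mu_{k,i}(\theta^o)]\le J_i.\tag{2}$$
Priors are *admissible* if $\mu_{k,0}(\theta^o)\ge1/2$ for all $k$. Let $J_i^\star$ be the supremum of $J_i$ over admissible priors. The *learning time* $T$ is the first $i$ at which $e_i<1/4$ for all admissible priors.

For functions of one signal, put $\langle u,v\rangle=\sum_sL(s|\theta^o)u(s)v(s)$, and define
$$r_\theta\triangleq\frac{L(\cdot|\theta)}{L(\cdot|\theta^o)},\qquad f_\theta\triangleq r_\theta-1,\qquad K(\theta,\theta')\triangleq\langle f_\theta,f_{\theta'}\rangle.\tag{3}$$
Each $f_\theta$ has mean zero, and $\sigma^2\triangleq\max_\theta\|f_\theta\|^2\le R-1$. For a nonnegative vector $x$ over $\Theta$, let $|x|=\sum_\theta x(\theta)$ and $f_x=\sum_\theta x(\theta)f_\theta$, and let
$$a_j(x)\triangleq\sum_{\theta,\theta'}x(\theta)x(\theta')K(\theta,\theta')^j,\qquad j=1,2.\tag{4}$$
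Then $a_1(x)=\|f_x\|^2$ and $a_2(x)=\mathbb E\|C_x(\xi)\|^2$, where $C_x(s)=\sum_\theta x(\theta)f_\theta(s)f_\theta$ and $\xi\sim L(\cdot|\theta^o)$. Both are convex quadratic forms that do not involve $x(\theta^o)$.

## III. Diffusion and Consensus Social Learning

Both strategies have the form
$$\begin{cases}\psi_{k,i}(\theta)=\dfrac{\mu_{k,i-1}(\theta)\,r_\theta(\xi_{k,i})}{1+f_{\mu_{k,i-1}}(\xi_{k,i})}\\[3mm] \mu_{k,i}=\sum_\ell\big[(P-B)_{k\ell}\,\mu_{\ell,i-1}+B_{k\ell}\,\psi_{\ell,i}\big].\end{cases}\tag{5}$$
The first step is Bayes' rule. For diffusion, $B=P$ and we set $\eta=1$. Whenever we treat consensus we assume $\alpha_{kk}=1/d$ for all $k$; then $B=I/d$ and we set $\eta=1/d$. With $\beta\triangleq\eta/d$, both strategies satisfy
$$0\le B\le P,\quad B\mathbb 1=\eta\mathbb 1,\quad y^{\mathsf T}B=\eta y^{\mathsf T},\quad\sum_ky_kB_{k\ell}^2\ge\beta y_\ell.\tag{6}$$
Since $\mathbb E[1/(1+f_\mu(\xi))]\ge1$, the error $e_i$ is nonincreasing.

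The speed of learning will be described by
$$Q(x)\triangleq\eta\,[a_1(x)+\beta a_2(x)],\qquad\Delta\triangleq\min_\nu Q(\nu),\tag{7}$$
where $\nu$ ranges over distributions on the false events. The diagonal terms of $a_2$ show that $\Delta>0$. Also, $\Delta\le\sigma^2+\sigma^4\le R^2$.

To interpret $\Delta$, consider statistics of two independent signals with variance at most one under $\theta^o$. Let $\delta_2$ be the largest margin by which the mean of one such statistic under $\theta^o$ exceeds its mean under *every* false event. By the separation theorem, $\delta_2$ is the distance from zero to the convex hull of the functions $r_\theta\otimes r_\theta-1$, $\theta\neq\theta^o$. Hence $\delta_2^2=\min_\nu[2a_1(\nu)+a_2(\nu)]$, and for diffusion
$$\delta_2^2/d\le\Delta\le\delta_2^2/2.\tag{8}$$
A prevailing signal in the sense of [1] is the special case in which the statistic is the indicator of one value of one signal. If its gap is $\delta^o$, then $a_1(\nu)\ge4(\delta^o)^2$ for all $\nu$.

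For lower bounds we use the following condition, with a horizon $n\geq1$ and a constant $\Gamma\ge1$:
$$\max_k\sum_{t=1}^n\sum_\ell\big((P^t)_{k\ell}\big)^2\le\frac{\Gamma}{d}\qquad\text{and}\qquad\sigma^2\le\frac d{2\Gamma}.\tag{9}$$
The sum is the expected number of collisions of two independent random walks started at $k$. Section VI verifies (9) for expanders and for tori of dimension at least three.

## IV. Convergence Analysis

We first show that the risk decreases when forecasts of one signal, or of two signals, are wrong. Let $F_{j,i}\triangleq\sum_ky_k\,\mathbb E\,a_j(\mu_{k,i})$.

*Lemma 1:* If all priors are positive at $\theta^o$, then
$$J_i-J_{i+1}\ge\frac{\eta}{2R}F_{1,i},\tag{10}$$
$$J_i-J_{i+2}\ge\frac{\eta}{4R^3}\,(F_{1,i}+\beta F_{2,i}).\tag{11}$$

*Proof:* We have $u-\log(1+u)\ge u^2/(2R)$ for $0<1+u\le R$. Therefore $\mathbb E\log(1+f_\mu(\xi))\le-a_1(\mu)/(2R)$ for any fixed belief $\mu$. Applying the convexity of $-\log$ to (5) and using (6) gives (10).

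Next, let $\psi$ be the Bayesian update of $\mu$ on $\xi$. Put $c=\mathbb Ef_\psi$ and $v(\mu)=\mathbb E\|f_\psi-c\|^2$. Bayes' rule gives $(1+f_\mu(\xi))f_\psi=f_\mu+C_\mu(\xi)$, that is,
$$C_\mu(\xi)+f_\mu-c=(1+f_\mu(\xi))(f_\psi-c)+f_\mu(\xi)\,c.$$
Since $\mathbb EC_\mu(\xi)=0$ and $\|c\|^2\le R$, it follows that
$$a_2(\mu)\le2R^2v(\mu)+2R\,a_1(\mu).\tag{12}$$

Given the past, the updates of different agents are independent. The conditional variance of $f_{\mu_{k,i+1}}$ is therefore $\sum_\ell B_{k\ell}^2v(\mu_{\ell,i})$. By (6), $F_{1,i+1}\ge\beta\sum_\ell y_\ell\mathbb Ev(\mu_{\ell,i})$. Together with (12) and $\beta\le1/2$, this yields
$$F_{1,i}+\beta F_{2,i}\le(1+R)F_{1,i}+2R^2F_{1,i+1}\le2R^2(F_{1,i}+F_{1,i+1}).$$
Applying (10) at times $i$ and $i+1$ proves (11). ∎

For the converse, we must show that the agents gain little from longer histories of signals. Suppose they share a prior $\mu_0$. We compare their beliefs with the linear recursion
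$$X_{k,0}=\mu_0,\qquad X_{k,i}(\theta)=\sum_\ell\big[P_{k\ell}+B_{k\ell}f_\theta(\xi_{\ell,i})\big]X_{\ell,i-1}(\theta),\tag{13}$$
which is (5) without the normalization. We work on the support of $\mu_0$, where all entries are positive. Write $Z_{k,i}(\theta)=X_{k,i}(\theta)/\mu_0(\theta)$, so that $\mathbb EZ_{k,i}(\theta)=1$.

*Lemma 2:* For every network and every common prior,
$$\sqrt{e_i}\ge\sqrt{e_0}-\sqrt{\epsilon_i},\qquad\text{where}\quad\epsilon_i\triangleq\eta\sum_{j<i}\max_\ell\,\mathbb E\frac{a_1(X_{\ell,j})}{|X_{\ell,j}|}.\tag{14}$$

*Proof:* Let $D(x\|\mu)=\sum_\theta[x\log(x/\mu)-x+\mu]$. This function is jointly convex and is at least $\sum_\theta(\sqrt x-\sqrt\mu)^2$.

Fix $x$ and a belief $\mu$. Let $\tilde x(\theta)=x(\theta)r_\theta(\xi)$, let $\psi$ be the update of $\mu$ on the same signal, and let $g=f_x/|x|$. The factor $r_\theta(\xi)$ cancels in $\tilde x/\psi$, so
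$$\begin{aligned}\mathbb ED(\tilde x\|\psi)-D(x\|\mu)&=|x|\,\mathbb E[(1+g)\log(1+f_\mu)]\\&\overset{(a)}\le|x|\,\mathbb E[(1+g)\log(1+g)]\overset{(b)}\le\frac{a_1(x)}{|x|}.\end{aligned}$$
Step (a) is Gibbs' inequality, since $1+g$ and $1+f_\mu$ are densities with respect to $L(\cdot|\theta^o)$. Step (b) uses $\log(1+g)\le g$ and $\mathbb Eg=0$.

Recursions (5) and (13) form the same convex combination of old and updated vectors, with total weight $\eta$ on the updated ones. Joint convexity and induction give $\mathbb ED(X_{k,i}\|\mu_{k,i})\le\epsilon_i$ for every $k$. Hence
$$\mathbb E\sum_{\theta\ne\theta^o}\Big(\sqrt{X_{k,i}(\theta)}-\sqrt{\mu_{k,i}(\theta)}\Big)^2\le\epsilon_i.$$
Since $\mathbb E\sum_{\theta\ne\theta^o}X_{k,i}(\theta)=e_0$, the triangle inequality proves (14). ∎

In particular, $e_0=1/2$ and $\epsilon_i\le1/24$ imply $e_i\ge1/4$. We now bound $\epsilon_i$.

*Lemma 3:* Under (9), every common prior satisfies $\epsilon_i\le12\Gamma\,i\,Q(\mu_0)$ for $i\le n$.

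*Proof:* Iterating (13) gives
$$Z_{k,i}(\theta)-1=\sum_{j=1}^i\sum_\ell W_{\ell j}\,f_\theta(\xi_{\ell,j})Z_{\ell,j-1}(\theta),\qquad W_{\ell j}=(P^{i-j}B)_{k\ell}.\tag{15}$$
By (9), $\sum_{\ell,j}W_{\ell j}^2\le w$, where $w=\Gamma/d$ for diffusion and $w=2\Gamma/d^2$ for consensus. In both cases $w\le2\Gamma\beta$ and $w\sigma^2\le1/2$.

Terms of (15) with different $(\ell,j)$ are orthogonal, even for different events. Thus $U_{k,i}=\mathbb E[Z_{k,i}(\theta)Z_{k,i}(\theta')]$ obeys
$$U_{k,i}=1+\sum_{\ell,j}W_{\ell j}^2\,K(\theta,\theta')\,U_{\ell,j-1}.\tag{16}$$
Since $|K|\le\sigma^2$, induction gives $0\le U_{k,i}\le2$, and then $|U_{k,i}-1|\le2w|K(\theta,\theta')|$. Consequently,
$$\mathbb E\,a_1(X_{k,i})=\sum_{\theta,\theta'}\mu_0(\theta)\mu_0(\theta')\,K\,U_{k,i}\le a_1(\mu_0)+2w\,a_2(\mu_0)\triangleq\zeta.\tag{17}$$
Summing (15) against $\mu_0$ and using orthogonality again gives $\mathbb E(|X_{k,i}|-1)^2\le w\zeta$.

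We have $a_1(x)\le\sigma^2|x|^2$. Considering $|x|\ge1/2$ and $|x|<1/2$ separately, we obtain
$$a_1(x)/|x|\le2a_1(x)+2\sigma^2(|x|-1)^2.$$
Each expectation in (14) is therefore at most $3\zeta$. Finally, $\eta\zeta\le4\Gamma Q(\mu_0)$. ∎

Lemmas 1 and 3 involve the same quadratic form, which leads to the main result.

***Theorem 1 (Two-signal law):*** Consider either strategy, with its own value of $\Delta$.

(a) On every network, if $\mu_{k,0}(\theta^o)\ge p>0$ for all $k$, then
$$J_i\le\frac{8R^3\,(1+\log(1/p))^2}{1+\Delta i}\qquad\text{for all }i\ge0.\tag{18}$$

(b) If (9) holds, then
$$\frac1{192\,\Gamma\,(1+\Delta i)}\le J_i^\star\le\frac{24R^3}{1+\Delta i}\qquad\text{for }0\le i\le n,\tag{19}$$
$$\min\Big\{n,\frac1{72\,\Gamma\Delta}\Big\}<T\le\frac{97R^3}{\Delta}.\tag{20}$$

*Proof:* (a) Let $\Lambda=1+\log(1/p)$. The Bayesian step preserves the mean of $1/\mu(\theta^o)$, and $1/u$ is convex. Hence $\mathbb E[1/\mu_{k,i}(\theta^o)]\le1/p$.

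We have $-\log u\le(1-u)(1+\log(1/u))$ on $(0,1]$, and $(1+\log z)^2$ is concave and increasing on $[1,\infty)$. The Cauchy–Schwarz and Jensen inequalities give
$$J_i^2\le\Lambda^2\sum_ky_k\,\mathbb E(1-\mu_{k,i}(\theta^o))^2.$$
By homogeneity, $Q(\mu)\ge\Delta(1-\mu(\theta^o))^2$. Then (11) gives $J_i-J_{i+2}\ge\Delta J_i^2/(4R^3\Lambda^2)$. Since $J_i$ is nonincreasing and $J_0\le\Lambda$,
$$\frac1{J_i}\ge\frac1\Lambda+\frac{\Delta\lfloor i/2\rfloor}{4R^3\Lambda^2}\ge\frac{1+\Delta i}{8R^3\Lambda^2},$$
where the last step uses $\Delta\le R^2$.

(b) The upper bounds follow from (a) with $p=1/2$. For the lower bounds, let $\nu$ attain (7). Take the common prior that puts mass $1-\delta$ on $\theta^o$ and equals $\delta\nu$ on the false events. Then $e_0=\delta$, and Lemma 3 gives $\epsilon_i\le12\Gamma i\Delta\delta^2$.

With $\delta=1/(48\Gamma(1+\Delta i))$ we get $\epsilon_i\le\delta/4$. Lemma 2 then gives $J_i\ge e_i\ge\delta/4$, which is (19). With $\delta=1/2$ we get $\epsilon_i\le1/24$ for all $i\le\min\{n,1/(72\Gamma\Delta)\}$, which gives (20). ∎

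Directly from (7), $d\,\Delta_{\rm con}\le\Delta_{\rm dif}\le d^2\Delta_{\rm con}$. Inserting this into (20) quantifies the advantage observed in [1].

*Corollary 1:* Suppose $\alpha_{kk}=1/d$ for all $k$, and (9) holds with $n\ge1/\Delta_{\rm con}$. Then $c\,d\le T_{\rm con}/T_{\rm dif}\le C\,d^2$, where $c,C>0$ depend only on $R$ and $\Gamma$.

We next allow agents that cannot learn alone. Suppose there are $m$ types of agents. Each type $\tau$ has its own likelihood satisfying (1), with corresponding $K^\tau$, $a_1^\tau$ and $a_2^\tau$. Let $\sigma^2$ be the maximum over types. Call the types *evenly mixed* if
$$\sum_{k\text{ of type }\tau}y_kP_{k\ell}=y_\ell/m\qquad\text{for all }\ell,\tau.\tag{21}$$
Under uniform averaging on a regular undirected graph, this says that every neighborhood contains the types in equal numbers.

***Theorem 2:*** Suppose the types are evenly mixed, each false event is distinguished from $\theta^o$ by some type, and (9) holds. Let $\Delta=\min_\nu\sum_\tau[a_1^\tau(\nu)+a_2^\tau(\nu)/d]$. Then diffusion satisfies
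$$\min\Big\{n,\frac1{72\,\Gamma\Delta}\Big\}<T\le\frac{97R^3m^2}{\Delta}.$$

*Proof:* Evaluate $a_1$ and $a_2$ at each agent in that agent's own model. Lemma 2 is unchanged. In (16), $K$ becomes the kernel of agent $\ell$. Since $|K^\tau K^{\tau'}|\le\sum_{\tau''}(K^{\tau''})^2$, bound (17) holds with $a_1$ and $a_2$ summed over types. The lower bound follows as before.

In the variance step of Lemma 1, keep only pairs $k,\ell$ of the same type. By (21), this gives (11) with $\beta=1/(md)$. Also by (21), for $i\ge1$ the $y$-weighted average belief of each type equals $\sum_ky_k\mu_{k,i}$. Convexity then gives $F_{1,i}+F_{2,i}/d\ge\Delta e_i^2/m$, so
$$J_i-J_{i+2}\ge\frac{\Delta e_i^2}{4R^3m^2}.$$
Summing from $1$ to $i$ and using monotonicity yields $e_i^2\le8R^3m^2(\log2)/(\Delta i)$. This is below $1/16$ once $i\ge96R^3m^2/\Delta$. The bound $\Delta\le mR^2$ absorbs the rounding. ∎

## V. Signals of Arbitrary Strength

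We now drop (9). Throughout this section we consider diffusion with identical agents, admissible priors and a doubly stochastic $A$.

For a set $\Theta'$ of false events, let $q(\Theta')$ be the least integer $q\ge1$ with the following property. There are $q$ statistics of a single signal, each of variance at most one under $\theta^o$, such that every $\theta\in\Theta'$ changes the mean of at least one of them by at least $1/q$. This is a form of statistical-query complexity: it measures the cost of rejecting $\Theta'$ using only approximate averages.

*Lemma 4:* Let $\Theta'$ be nonempty, let $q=q(\Theta')$, and let $b$ be the minimum of $a_2(\nu)$ over distributions on $\Theta'$. Then $q^{-6}\le b\le3R^2/q$.

*Proof:* Let $u_1,\dots,u_q$ be centered statistics as in the definition. Event $\theta$ changes the mean of $u_j$ by $\langle f_\theta,u_j\rangle$. For every $\nu$ on $\Theta'$, Cauchy–Schwarz gives
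$$q^{-2}\le\sum_j\sum_\theta\nu(\theta)\langle f_\theta,u_j\rangle^2\le q\sqrt{a_2(\nu)}.$$

Conversely, take a maximal set $\theta_1,\dots,\theta_h\in\Theta'$ with pairwise $|K|\le\sqrt b/2$. The uniform distribution on it shows that $b\le\sigma^4/h+b/4$, so $h\le2R^2/b$. By maximality, and because $K(\theta,\theta)\ge\sqrt b$, each $\theta\in\Theta'$ changes the mean of some $f_{\theta_j}/\sigma$ by at least $\sqrt b/(2\sigma)$. Since $b\le\sigma^4\le R^2$, this change is at least $b/(2R^2)$. Hence $q\le\lceil2R^2/b\rceil\le3R^2/b$. ∎

We also need a second mechanism for learning, based on the fact that the entropy of a belief lies between $0$ and $\log M$. Let $\phi(u)=u\log u$. Let $H_t$ be the largest entropy of a column of $P^t$, and put $\Lambda_t=1+\log(RM)+H_t$. For a set $\Theta'$ of false events, define
$$\Phi_t(i)=\frac1N\sum_k\sum_{\theta\in\Theta'}\mathbb E\,\phi\Big(\sum_\ell(P^t)_{k\ell}\,\mu_{\ell,i}(\theta)\Big)\in[-\log M,0].$$
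Define $\tilde\Phi_t(i)$ in the same way, with $\mu_{\ell,i}(\theta)$ replaced by $\mu_{\ell,i}(\theta)r_\theta(\xi_{\ell,i+1})$.

*Lemma 5:* For all $t,n\ge1$,
$$\sum_{i<n}\big[\tilde\Phi_t(i)-\Phi_{t-1}(i)\big]\le3R^{3/2}\Lambda_t\sqrt n.\tag{22}$$

*Proof:* We compare $\tilde\Phi_t(i)$ with $\Phi_{t-1}(i+1)$, in which the argument of $\phi$ is $\sum_\ell(P^t)_{k\ell}\psi_{\ell,i+1}(\theta)$. Let $z=\sum_\ell(P^t)_{k\ell}\mu_{\ell,i}(\theta)$; terms with $z=0$ vanish. By (1), both arguments lie in $[z/R,Rz]$, where $|\phi'|\le1+\log(R/z)$. By (1) and (5), they differ by at most
$$R\sum_\ell(P^t)_{k\ell}\,\mu_{\ell,i}(\theta)\,|f_{\mu_{\ell,i}}(\xi_{\ell,i+1})|.$$
In the $\ell$-th term, use $z\ge(P^t)_{k\ell}\mu_{\ell,i}(\theta)$ inside the logarithm. Summing over $k$ and $\theta$ gives
$$|\tilde\Phi_t(i)-\Phi_{t-1}(i+1)|\le R\Lambda_t\sqrt{F_{1,i}}.$$
By (10), $\sum_iF_{1,i}\le2R$. Telescoping and Cauchy–Schwarz bound the left side of (22) by $\log M+R\Lambda_t\sqrt{2Rn}$, which suffices. ∎

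Call the network *tree-like to depth* $g$ if all positive weights equal $1/d$ and no entry of $P^g$ exceeds $d^{-g}$. Two distinct paths of the same length, at most $g$, then cannot have the same endpoints. An example is the de Bruijn network with $N=d^g$, in which agent $k$ listens to agents $dk,\dots,dk+d-1$ modulo $N$.

Let $I_\theta=\mathbb E[r_\theta\log r_\theta]$ be the KL divergence $D(L(\cdot|\theta)\|L(\cdot|\theta^o))$. For $\kappa>0$, put
$$\Theta_\pm\triangleq\{\theta\ne\theta^o:\ I_\theta\le\log d\pm\kappa\}.$$

***Theorem 3:*** There are $c,C>0$, depending only on $R$ and $\kappa$, such that diffusion satisfies the following bounds.

(a) On every doubly stochastic network, $T\le C\,[\,d\,q(\Theta_+)^6+\log^2M\,]$.

(b) If the network is also tree-like to depth $g$, then $T\ge c\,\min\{q(\Theta_-),d^g\}^c$.

*Proof:* (a) Let $\Theta'$ consist of the false events outside $\Theta_+$. Split $e_i=e_i'+e_i''$ into the parts carried by $\Theta'$ and by $\Theta_+$. Since $\phi$ is superadditive and positive weights are at least $1/d$,
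$$\tilde\Phi_1(i)\ge\frac1N\sum_{k,\ell}\sum_{\theta\in\Theta'}\mathbb E\Big[P_{k\ell}\,\mu_{\ell,i}(\theta)\big(\log P_{k\ell}+\log\mu_{\ell,i}(\theta)+I_\theta\big)\Big]\ge\Phi_0(i)+\kappa e_i'.$$
Lemma 5 gives $\sum_{i<n}e_i'\le3R^{3/2}\Lambda_1\sqrt n/\kappa$.

All terms of $a_2$ are nonnegative, so restricting a belief to $\Theta_+$ cannot increase $a_2$. Lemma 4 therefore gives $F_{2,i}\ge q(\Theta_+)^{-6}(e_i'')^2$. By (11), $\sum_iF_{2,i}\le8R^3d$. Hence
$$n\,e_n\le\sum_{i<n}e_i\le\Big(3R^{3/2}\Lambda_1/\kappa+q(\Theta_+)^3\sqrt{8R^3d}\Big)\sqrt n.$$
Since $H_1\le\log d$, this proves (a).

(b) We may assume $\Theta_-\neq\varnothing$, since $T\ge1$. Fix $\theta\in\Theta_-$ and put $\lambda=\min\{1,\kappa/\log^2R\}$. Hoeffding's lemma, applied to $\log r_\theta$ under $L(\cdot|\theta)$, gives $\mathbb Er_\theta^{1+\lambda}\le d^\lambda e^{-\lambda\kappa/2}$. Also, $\mathbb Er_\theta^{1+\lambda}\le R$.

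By (13), $Z=Z_{k,i}(\theta)$ is the average of $\prod_{j=1}^ir_\theta(\xi_{w_j,i-j+1})$ over a random walk $w$ with transition matrix $P$, started at $k$. In $Z\cdot Z^\lambda$, expand the first factor over $w$, and condition on the ratios $r_1,\dots,r_i$ along $w$. Jensen's inequality and the subadditivity of $u^\lambda$ give
$$\mathbb E[Z^\lambda\mid r_1,\dots,r_i]\le\sum_{V\subseteq\{1,\dots,i\}}\pi_w(V)^\lambda\prod_{j\in V}r_j^\lambda.$$
Here $\pi_w(V)$ is the probability that a second walk from $k$ meets $w$ exactly at the times in $V$.

By the Markov property, $\pi_w(V)$ is at most a product over the gaps between consecutive points of $\{0\}\cup V$. A gap of length one contributes $1/d$. A gap of length $2,\dots,g$ is impossible. A longer gap contributes at most $d^{-g}$. Multiplying by $r_1\cdots r_i$ and taking expectations, we get
$$\mathbb EZ^{1+\lambda}\le\sum_{h\ge0}\Big[\mathbb Er_\theta^{1+\lambda}\,\big(d^{-\lambda}+i\,d^{-g\lambda}\big)\Big]^h\le C_1\qquad\text{for }i\le c_1d^{g\lambda},\tag{23}$$
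where $c_1,C_1$ depend only on $R$ and $\kappa$.

Let $\nu$ attain $b$ in Lemma 4 for $\Theta_-$. Take the common prior with mass $1/2$ on $\theta^o$ and $\nu/2$ elsewhere. For $u>0$, split the false part of $X=X_{k,i}$ into $x'$, on which $Z\le u$, and $x''$, on which $Z>u$. Then
$$a_1(x')\le|x'|\sqrt{a_2(x')}\le|X|\,u\sqrt b,\qquad a_1(x'')\le R\,|X|\,|x''|.$$
By (23), $\mathbb E|x''|\le C_1u^{-\lambda}$. Choosing $u=b^{-1/4}$ and using Lemma 4 gives
$$\mathbb E\frac{a_1(X)}{|X|}\le2b^{1/4}+2RC_1b^{\lambda/4}\le C_2\,q(\Theta_-)^{-\lambda/4},$$
with $C_2=C_2(R,\kappa)$. Thus $\epsilon_i\le1/24$ for $i\le\min\{c_1d^{g\lambda},\,q(\Theta_-)^{\lambda/4}/(24C_2)\}$. Lemma 2 completes the proof. ∎

On large tree-like networks, then, events above the threshold $\log d$ cost only polylogarithmic time, while events below it cost a power of their query complexity. When information spreads slowly, the query complexity plays no role.

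***Theorem 4:*** Suppose $A$ is doubly stochastic and $\|f_\theta\|^2\ge\gamma>0$ for all false $\theta$. If $\sum_{t=1}^he^{-H_t}\ge6R/\gamma$, then diffusion satisfies
$$T\le145\,R^3h^2\max_{t\le h}\Lambda_t^2.\tag{24}$$
In particular, $T\le C(R,\gamma)\log^2M$ on rings and two-dimensional tori of any size, with uniform weights on each agent and its nearest neighbors.

*Proof:* Let $\Theta'$ contain all false events. Fix $n$, and suppose $E=\sum_{i<n}e_i>0$, since otherwise $e_n=0$. Define
$$u_t=\frac1E\sum_{i<n}[\Phi_0(i)-\Phi_t(i)],\qquad W=3R^{3/2}\sqrt n\,\max_{t\le h}\Lambda_t.$$
For fixed $t,i,\theta$, write $x_\ell=\mu_{\ell,i}(\theta)$ and $z_k=\sum_\ell(P^t)_{k\ell}x_\ell$. When $z_k>0$, let $p_{k\ell}=(P^t)_{k\ell}x_\ell/z_k$.

Given the past, $Y_k=\sum_\ell p_{k\ell}\,r_\theta(\xi_{\ell,i+1})$ has mean one and variance at least $\gamma\sum_\ell p_{k\ell}^2$. Since $\phi''\ge1/R$ on $(0,R]$,
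$$\mathbb E[\phi(z_kY_k)\mid\text{past}]-\phi(z_k)\ge\frac\gamma{2R}z_k\sum_\ell p_{k\ell}^2\ge\frac\gamma{2R}z_k\exp\Big(\sum_\ell\phi(p_{k\ell})\Big),$$
where the last step is Jensen's inequality. Double stochasticity gives
$$\sum_kz_k\sum_\ell\phi(p_{k\ell})\ge-H_t\sum_\ell x_\ell+\sum_\ell\phi(x_\ell)-\sum_k\phi(z_k).$$

The weights $z_k/(NE)$ have total mass one over $i<n$, $k$, $\theta$ and the signals. Applying Jensen's inequality with these weights yields
$$\sum_{i<n}[\tilde\Phi_t(i)-\Phi_t(i)]\ge\frac{\gamma E}{2R}\,e^{u_t-H_t}.$$
Combine this with Lemma 5 and set $v_t=u_t+tW/E$. Then $v_0=0$ and, for $1\le t\le h$,
$$e^{-v_{t-1}}-e^{-v_t}\ge e^{-v_t}(v_t-v_{t-1})\ge\frac\gamma{2R}\,e^{-H_t}e^{-hW/E}.$$
Summing over $t$ gives $1\ge3e^{-hW/E}$. Hence $ne_n\le E\le hW$, which implies (24).

On a ring or torus, a column of $P^t$ is the law of a $t$-step lattice walk reduced modulo the side length. Before reduction, each coordinate is an integer variable of variance at most $t$. Its entropy is at most $\frac12\log(2\pi e(t+\frac1{12}))\le\frac12\log(19t)$ [18]. In dimensions one and two we therefore have $H_t\le\log(19t)$. Since $\sum_t1/t$ diverges, $h$ can be chosen to depend only on $R/\gamma$. ∎

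## VI. Examples

We first verify (9). Suppose $P$ is symmetric with uniform weights $1/d$, and its nontrivial eigenvalues have modulus at most $\rho<1$. Then
$$\sum_\ell\big((P^t)_{k\ell}\big)^2=(P^{2t})_{kk}\le\frac1N+\frac{\rho^{2t-2}}d.$$
The collision bound holds for $n\le N/d$ with $\Gamma=1+1/(1-\rho^2)$. The bound on $\sigma^2$ is automatic once $d\ge2\Gamma R$.

On a torus with equal sides, uniform weights and fixed dimension at least three, the standard estimate $(P^{2t})_{kk}\le1/N+Ct^{-3/2}$ gives the collision bound for $n=N$, with $\Gamma$ depending only on the dimension. Condition (9) then holds for weak enough signals.

Both ends of Corollary 1 are attained. With a single false event, $a_1=\sigma^2$ and $a_2=\sigma^4$, so (9) gives $\Delta_{\rm dif}/\Delta_{\rm con}\le3d/2$.

For the other end, let the signal be a string of bits, uniform under $\theta^o$. Fix $0<\varepsilon\le1/2$. For each nonzero string $j$, introduce two false events with $r_{j,\pm}(s)=1\pm\varepsilon(-1)^{j\cdot s}$. Here we may take $R=3$ and $\gamma=\sigma^2=\varepsilon^2$. The uniform $\nu$ has $a_1=0$ and minimizes $a_2$, so
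$$\Delta=\frac{2\eta\beta\varepsilon^4}{M-1},\qquad\frac{\Delta_{\rm dif}}{\Delta_{\rm con}}=d^2.$$
This model also shows that Theorem 4 does not extend to three dimensions. For a small fixed $\varepsilon$ and $N\ge M$, diffusion needs $O(\log^2M)$ steps on a planar torus and order $M$ steps on a three-dimensional one.

## VII. Conclusion

Under condition (9), we showed that the worst-prior learning curve of arithmetic social learning is set by the best statistic of two signals. This identifies the role of the prevailing signal in [1] and quantifies the advantage of diffusion over consensus. For signals of any strength on large tree-like networks, the learning time is tied to the query complexity of the events below divergence $\log d$. Rings and planar tori avoid that cost, so a network that spreads information more thoroughly can learn far more slowly.

Our bounds rely on independence across agents and do not identify sharp constants. We do not know whether $\log^2M$ in Theorems 3 and 4 can be replaced by $\log M$.
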